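\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}

\title{Finitely Dependent Random Fields Need Not Be $m$-dependent for Any Commuting Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that classical finite dependence on $\Z^2$ does not imply $m$-dependence with respect to a commuting filtration, even for a stationary centered field with four values. For a Baire-generic stationary centered $1$-dependent field with values in $[-1,1]$, all two-parameter martingale increments vanish in every jointly stationary commuting filtration to which the field is adapted. Without adaptedness, centered $L^2$-bounded finitely dependent fields can be approximated at rate $m^{-1/2}$, and no faster rate holds in general. The obstruction is Bell's inequality.
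\end{abstract}

\section{Introduction}

We ask whether classical $m$-dependence is a special case of $m$-dependence with respect to a two-parameter filtration. The latter notion is used by \citet{tseng}, who expands each variable into the martingale increments within distance $m$ of its site and then applies Cairoli's maximal inequality. That inequality presupposes a commuting filtration, a hypothesis we make explicit. For a centered sequence the natural filtration gives the expansion. For a field the natural filtration rarely commutes, but one may look for another filtration, on another probability space if necessary.

In general there is none. We prove three results on the error $\delta(m)$ of the expansion. Here ``generic'' refers to Baire category among stationary centered fields with values in $[-1,1]$ and a given dependence range $k\ge1$.
\begin{enumerate}
\item For a generic field, $\delta(m)$ is as large as possible for every $m$ and every commuting filtration to which the field is adapted. If field and filtration are also jointly stationary, the field is orthogonal to all orthomartingale differences (Theorem~\ref{thm:adapted}).
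\item If adaptedness is not required, every centered $L^2$-bounded finitely dependent field, stationary or not, can be realized with $\delta(m)=O(m^{-1/2})$. Any prescribed faster rate fails generically (Proposition~\ref{prop:upper} and Theorem~\ref{thm:rate}).
\item There is a stationary centered four-valued field of range $2$ with $\delta(m)\ge m^{-1/7}$ for large $m$, in every commuting filtration to which it is adapted (Theorem~\ref{thm:four}).
\end{enumerate}

Commuting filtrations also underlie the projective criteria of \citet{ww}, \citet{vw} and \citet{pz}, where the filtration is taken as given. The closest earlier negative results we know are the finitely dependent processes of \citet{bgm} and \citet{hl} that are not block factors, that is, finite-window functions of i.i.d.\ variables. Our conclusion is strictly stronger. Every centered square-integrable block factor has the expansion, but so does the field whose rows are independent centered copies of one of those processes.

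The upper bound in item 2 adapts the nested-cell sampling of \citet{spinka}. The lower bounds use the inequality of \citet{bell} and \citet{chsh}, and the parity relation of \citet{pr}. Spreading such a relation along a path to defeat short-range communication is an idea from quantum information \citep{barrett,bgk}.

Section~\ref{sec:prelim} collects facts on filtrations and percolation. Section~\ref{sec:fields} compares the two definitions, gives our method of construction, and proves the upper bound. Section~\ref{sec:main} proves the three theorems.

\section{Preliminary Facts}\label{sec:prelim}

Sites are written $z=(z_1,z_2)$ or $(i,j)$ and are ordered component-wise. Distances are in the maximum norm $|\cdot|$. A {\sl bit} is a $\{0,1\}$-valued random variable, and $\oplus$ is addition modulo $2$. All $\sigma$-algebras contain the null sets.

\subsection{Commuting Filtrations}

Let $\{\F_z\}_{z\in\Z^2}$ be an increasing family of $\sigma$-algebras, with conditional expectations $E_z$. It is a {\sl commuting filtration} if $E_zE_w=E_{z\wedge w}$ for all $z,w$. This is condition (F4) of \citet{cw}. Put $\F_{i,\infty}=\bigvee_j\F_{i,j}$ and $\F_{\infty,j}=\bigvee_i\F_{i,j}$. By martingale convergence,
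$$
E_{i,\infty}E_{\infty,j}=E_{\infty,j}E_{i,\infty}=E_{i,j}.
$$
Hence $\F_{i,\infty}$ and $\F_{\infty,j}$ are conditionally independent given $\F_{i,j}$.

The increment operators
$$
\Delta_{i,j}=E_{i,j}-E_{i-1,j}-E_{i,j-1}+E_{i-1,j-1}
$$
are mutually orthogonal projections in $L^2$. Variables $d_z\in L^2$ are {\sl orthomartingale differences} if $\Delta_zd_z=d_z$. For $z=(i,j)$ and $m\ge0$, telescoping gives
\begin{equation}\label{eq:pi}
\Pi_z^m:=\sum_{|w-z|\le m}\Delta_w=E_{i+m,j+m}\,(I-E_{i-m-1,\infty})\,(I-E_{\infty,j-m-1}),
\end{equation}
where the three factors commute. In particular, $\Pi_z^m$ annihilates every variable that is measurable with respect to $\F_{i-m-1,\infty}$ or to $\F_{\infty,j-m-1}$.

We use the following form of the inequality of \citet{chsh}.

\begin{lemma}\label{lem:bell}
Let $a,\alpha,b,\beta$ be bits such that $(a,\alpha)$ and $(b,\beta)$ are conditionally independent given $\C$. Then
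$$
P(\alpha\oplus\beta\ne ab\mid\C)\ge\Var(a\mid\C)\,\Var(b\mid\C)\quad a.s.
$$
\end{lemma}

\begin{proof}
Passing to the conditional law, we may assume that $\C$ is trivial and that $a,b$ are not constant. Take independent bits $\alpha_0,\alpha_1,\beta_0,\beta_1$, where $\alpha_s$ has the law of $\alpha$ given $a=s$, and $\beta_t$ has the law of $\beta$ given $b=t$. Then
$$
P(\alpha\oplus\beta\ne ab)=\sum_{s,t}P(a=s)P(b=t)P(\alpha_s\oplus\beta_t\ne st).
$$
The four equations $\alpha_s\oplus\beta_t=st$ add up to $0=1$, so their failure probabilities sum to at least $1$. Each weight $P(a=s)P(b=t)$ is at least $\Var(a)\Var(b)$.
\end{proof}

\subsection{Critical Percolation}\label{sec:perc}

This subsection is needed only for Theorem~\ref{thm:four}. View $\Z^2$ as the triangular lattice, with steps $\pm(1,0),\pm(0,1),\pm(1,-1)$. Let $\{\omega_z\}$ be independent fair signs. A {\sl cluster} is a maximal connected set of constant sign. We use the following facts; see \citet{br} for (a)--(c) and \citet{lsw} for (d).
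\begin{itemize}
\item[(a)] Almost surely all clusters are finite.
\item[(b)] (Harris) Increasing events are positively correlated.
\item[(c)] (Russo--Seymour--Welsh) Rectangles of bounded aspect ratio are crossed by a path of a given sign, in a given direction, with probability bounded away from $0$.
\item[(d)] The probability that a positive path joins $0$ to distance $n$ is $n^{-5/48+o(1)}$.
\end{itemize}
Define the sets of sites
$$
\Lambda_n'=\{|z|\le10n:\ z_1\le0\},\quad \Lambda_n''=\{|z|\le10n:\ z_1>0,\ z_2\le0\},\quad \Lambda_n=\Lambda_n'\cup\Lambda_n'',
$$
$$
Q_n'=[-6n,-5n]\times[n,2n]\subset\Lambda_n',\qquad Q_n''=[n,2n]\times[-6n,-5n]\subset\Lambda_n''.
$$
A cluster is {\sl inner} if it lies in $\Lambda_n$ together with all its neighbors. The inner clusters are determined by the signs on $\Lambda_n$.

\begin{lemma}\label{lem:perc}
For large $n$, any $u\in Q_n'$ and $v\in Q_n''$ lie in a common positive inner cluster with probability at least $4n^{-0.21}$.
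\end{lemma}

\begin{proof}
For $w=u$ and $w=v$, require a positive path from $w$ to distance $2n$, and a positive circuit around $w$ in $\{n<|z-w|\le2n\}$. Require also a positive vertical crossing of $[u_1-n,u_1+n]\times[v_2-n,u_2]$ and a positive horizontal crossing of $[u_1-n,v_1]\times[v_2-n,v_2+n]$. Together these paths join $u$ to $v$. By (b)--(d), they all exist with probability at least $n^{-5/24+o(1)}$, uniformly in $u,v$.

This event depends only on the signs in
$$
D=\big([-8n,-3n]\times[-8n,4n]\big)\cup\big([-8n,4n]\times[-8n,-3n]\big).
$$
By (b) and (c), with probability bounded below there is a negative circuit around $D$ among the sites outside $D$ and within distance $2n$ of it. This is independent of the signs in $D$, and it makes the cluster of $u$ inner. Finally, $5/24<0.21$.
\end{proof}

\section{Two Kinds of $m$-dependent Fields}\label{sec:fields}

To keep the two notions apart, we give the classical one a different name.

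\begin{definition}
A field $\{x_z\}_{z\in\Z^2}$ has {\sl range $k$} if its restrictions to any two sets at distance greater than $k$ are independent. It is {\sl finitely dependent} if it has range $k$ for some $k$.
\end{definition}

\begin{definition}\label{def:m}
For a field $\{x_z\}\subset L^2$ and a commuting filtration, put
$$
\delta(m)=\sup_z\|x_z-\Pi_z^mx_z\|_2 .
$$
The field is {\sl $m$-dependent with respect to the filtration} if $\delta(m)=0$. It is {\sl adapted} if each $x_z$ is $\F_z$-measurable.
\end{definition}

By Equation~\eqref{eq:pi}, for $z=(i,j)$ the error $\|x_z-\Pi_z^mx_z\|_2$ lies between the maximum and the sum of
\begin{equation}\label{eq:three}
\|x_z-E_{i+m,j+m}x_z\|_2,\qquad \|E_{i-m-1,\infty}x_z\|_2,\qquad \|E_{\infty,j-m-1}x_z\|_2 .
\end{equation}
The identity $\delta(m)=0$ is the expansion in Equation (2) of \citet{tseng}, on which the maximal inequality there rests.\footnote{Definition 2 of that paper conditions on $\F_{i-l,j}$ and $\F_{i,j-l}$ for $l>m$. For adapted fields and commuting filtrations it agrees with ours. In general it does not imply the expansion: take independent signs $\eta_l$, $\F_{i,j}=\sigma(\eta_l:l\le j)$ and $x_{i,j}=\eta_{j+1}$. We therefore take the expansion as the definition.}

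All our examples are made by imposing parity constraints. Let $J$ be a finite set. A {\sl check} is a pair $(T,e)$, where $e\in\{0,1\}$ and $T\subset\Z^2\times J$ is finite and nonempty. We require the projection $\overline T$ of $T$ to $\Z^2$ to be connected by steps of length $1$. Bits $\{c_{z,l}\}_{z\in\Z^2,\,l\in J}$ {\sl satisfy} the check if $\bigoplus_{(z,l)\in T}c_{z,l}=e$.

\begin{lemma}\label{lem:checks}
Let $y$ be a finite-valued field of range $k$, and let $\rho\ge0$ be an integer with $k+2\rho\ge1$. Suppose that $y$ selects a family of checks with disjoint sets $T$, and that the selection of $(T,e)$ depends only on the values of $y$ within distance $\rho$ of $\overline T$.

Given $y$, draw the bits on each selected $T$ uniformly subject to its check, independently for different checks. Let all other bits be independent and fair. Then $\{(y_z,c_{z,\cdot})\}$ has range $k+2\rho$. It is stationary if $y$ is stationary and the selection commutes with translations.
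\end{lemma}

\begin{proof}
On a proper subset of a selected $T$, the bits are independent and fair. So for finite $U\subset\Z^2$ and $h\in\{0,1\}^{U\times J}$,
$$
P(c=h\text{ on }U\times J\mid y)=2^{-|U||J|}\prod_{(T,e)\text{ selected},\ \overline T\subset U}2\cdot1\{h\text{ satisfies }(T,e)\}.
$$
This depends only on $y$ within distance $\rho$ of $U$.

Let $U,V$ be finite sets at distance greater than $k+2\rho$. A connected subset of $U\cup V$ lies in $U$ or in $V$. Hence the expression for $U\cup V$ is the product of those for $U$ and $V$. The restrictions of $y$ to the $\rho$-neighborhoods of $U$ and $V$ are independent, so the joint law factorizes. Stationarity is clear.
\end{proof}

For $k\ge1$, let $\M_k$ be the set of stationary centered laws of range $k$ on $[-1,1]^{\Z^2}$. These conditions are preserved by weak limits, so $\M_k$ is compact and metrizable. A property is {\sl generic} if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

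The next lemma stores extra data in a small perturbation of a field.

\begin{lemma}\label{lem:code}
Let $x$ have law in $\M_k$. Let $0<\epsilon<1$, let $F\subset\mathbb R$ be finite, and let $B\ge1$ be an integer. On an extension of the probability space there is a finite-valued field $y$ with law in $\M_k$, and there is $\gamma\in(0,1)$, with the following property.

Whenever $\{(y_z,d_z)\}$ is stationary of range $k$ and $d_z\in\{1,\dots,B\}$, the field
$$
x_z'=y_z+\gamma(d_z-Ed_0)
$$
has law in $\M_k$, and $|x'_z-x_z|\le2\epsilon$. The numbers $v+\gamma(l-Ed_0)$, for $v$ a value of $y$ and $1\le l\le B$, lie in $[-1,1]$ at distance at least $\gamma$ from one another and from $F$. Each is on the same side as $v$ of every point of $F$.
\end{lemma}

\begin{proof}
Partition $[-1,1]$ into finitely many intervals of length at most $\epsilon/3$. Replace $x_z$ by its conditional mean given its interval, and multiply by $1-\epsilon/3$. Then add independent fair signs multiplied by some $\epsilon'\in(0,\epsilon/3)$. This defines $y$.

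For all but finitely many $\epsilon'$, the values of $y$ lie in $(-1,1)\setminus F$. Choose $3B\gamma$ smaller than $\epsilon$, than the gaps between these values, and than their distance from $F\cup\{-1,1\}$.
\end{proof}

We denote this finite set of numbers by $\mathcal V$. To {\sl read} a real number is to round it to the nearest point of $\mathcal V$, with ties broken downward, and to recover $(v,l)$. Any given neighborhood of the law of $x$ contains the law of $x'$ once $\epsilon$ is small enough, whatever $d$ is.

We now prove the positive result. The sampling scheme is that of \citet{spinka}, with dyadic cells.

\begin{prop}\label{prop:upper}
Every centered field of range $k\ge1$ with $\sup_z\|x_z\|_2\le1$, stationary or not, can be realized on a probability space carrying a commuting filtration for which
$$
\delta(m)\le2\sqrt{k/m},\qquad m\ge1 .
$$
\end{prop}

\begin{proof}
Let $\xi=(\xi_n)_{n\ge0}$, where $\xi_n$ is uniform modulo $2^n$ and $\xi_{n+1}\equiv\xi_n\pmod{2^n}$. Let $W_n$ consist of the sites with a coordinate congruent modulo $2^n$ to one of $\xi_n,\dots,\xi_n+k-1$. Then
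$$
\Z^2=W_0\supset W_1\supset\cdots,\qquad P(z\in W_n)\le2k2^{-n}.
$$
The complement of $W_n$ is a union of squares of side less than $2^n$, at mutual distance greater than $k$. Call them $n$-cells. Each $n$-cell lies in an $(n+1)$-cell.

Take independent uniform variables $U_{z,n}$, independent of $\xi$. At stage $n\ge1$, fill each $n$-cell $C$ according to the conditional law of the field on $C$ given its values on $C\setminus W_{n-1}$. Use for this the variable $U_{z,n}$ at the lower left corner of $C$.

Given $\xi$, different $n$-cells use disjoint sets of uniform variables. By induction and the range assumption, the values off $W_n$ therefore have the required joint law. Since $\bigcap_nW_n=\emptyset$ a.s., we obtain a realization $x$ that is independent of $\xi$.

The filtration $\F_z=\sigma(\xi;\ U_{w,n},\ w\le z,\ n\ge1)$ commutes, by independence. Let $2^n\le m<2^{n+1}$. The variable $x_z1\{z\notin W_n\}$ is a function of $\xi$ and of the $U_{w,\cdot}$ with $|w-z|\le m$, and it is centered given $\xi$. By Equation~\eqref{eq:pi}, it is fixed by $\Pi_z^m$. Hence
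$$
\|x_z-\Pi_z^mx_z\|_2^2\le E\big[x_z^21\{z\in W_n\}\big]\le2k2^{-n}\le4k/m. 
$$
\end{proof}

\section{Obstructions to Commutation}\label{sec:main}

A {\sl realization} of a law is a field with that law on an arbitrary probability space. The filtration may contain any amount of additional randomness. Field and filtration are {\sl jointly stationary} if a measure-preserving action of $\Z^2$ shifts both.

\subsection{Adapted Fields}

Write $a_{u,s}=1\{x_u\le s\}$.

\begin{lemma}\label{lem:generic}
A generic law in $\M_k$ has the following property. For all sites $u,v$ with $u_1\le0$ and $v_2\le0$, all rational $s,t$, and all integers $l\ge1$, there are bits $\alpha$ and $\beta$, measurable with respect to $\sigma(x_z:z_1\le0)$ and $\sigma(x_z:z_2\le0)$ respectively, such that
$$
P(\alpha\oplus\beta\ne a_{u,s}a_{v,t})<1/l .
$$
\end{lemma}

\begin{proof}
There are countably many parameters. It suffices to fix them and show that the laws in question form a set with dense interior.

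Choose a finite connected set $\Gamma\subset\{z_1\le0\}\cup\{z_2\le0\}$ containing $u$ and $v$. Start from any law in $\M_k$, and take $y$ from Lemma~\ref{lem:code} with $F=\{s,t\}$ and $B=2^{|\Gamma|}$. With $J=\Gamma$, select for every $w\in\Z^2$ the check
$$
T_w=\{(w+g,g):g\in\Gamma\},\qquad e_w=1\{y_{w+u}\le s\}\,1\{y_{w+v}\le t\}.
$$
The sets $T_w$ are disjoint, and Lemma~\ref{lem:checks} applies with $\rho=0$. Let $d_z$ enumerate the vector $c_{z,\cdot}$, and let $\mu'\in\M_k$ be the law of the resulting field $x'$. By the choice of $\epsilon$, it is as close as we like to the initial law.

For an arbitrary configuration, obtain the bits $c_{z,g}$ by reading its values. Put
$$
\alpha=\bigoplus_{g\in\Gamma,\ g_1\le0}c_{g,g},\qquad \beta=\bigoplus_{g\in\Gamma,\ g_1>0}c_{g,g}.
$$
These have the required measurability. The identity $\alpha\oplus\beta=a_{u,s}a_{v,t}$ holds $\mu'$-a.s. Both sides depend only on the coordinates in $\Gamma$ and are locally constant near $\mathcal V^\Gamma$. So the identity holds on an open set of $\mu'$-measure $1$. By the portmanteau theorem, this set has measure greater than $1-1/l$ under all laws near $\mu'$.
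\end{proof}

For a law in $\M_k$, let $S_n=\sum_{1\le i,j\le n}x_{i,j}$ and
$$
\sigma^2=\lim_{n\to\infty}n^{-2}ES_n^2=\sum_{|z|\le k}E[x_0x_z].
$$

\begin{theorem}\label{thm:adapted}
Let $k\ge1$. A generic law in $\M_k$ has $\sigma^2>0$, and the following holds whenever a realization $x$ is adapted to a commuting filtration.

(i) For all $m\ge0$ and $n\in\Z$,
$$
\sum_{z:\ z_1+z_2=n}\|\Pi_z^mx_z\|_2^2\le m+1 .
$$
In particular, $\delta(m)=\|x_0\|_2>0$ for every $m$.

(ii) Suppose also that field and filtration are jointly stationary. Then there is an event $G\in\bigcap_z\F_z$ such that, for all $i,j,l\in\Z$, the variable $x_{i,j}1_G$ is $\F_{i,l}$-measurable and $x_{i,j}1_{G^c}$ is $\F_{l,j}$-measurable. Consequently $\Delta_wx_z=0$ for all $w,z$.
\end{theorem}

\begin{proof}
The function $\sigma^2$ is continuous on $\M_k$. Replacing $x_z$ by $(1-\epsilon)x_z\pm\epsilon$, with independent fair signs, makes it at least $\epsilon^2$. So it is positive on a dense open set.

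Now let the law have the property of Lemma~\ref{lem:generic}. The law is stationary, so the property holds around every site $(i,j)$. By adaptedness and commutation, Lemma~\ref{lem:bell} applies with $\C=\F_{i,j}$. Taking expectations and letting $l\to\infty$ gives
$$
\Var(a_{u,s}\mid\F_{i,j})\,\Var(a_{v,t}\mid\F_{i,j})=0\quad a.s.
$$
whenever $u_1\le i$, $v_2\le j$ and $s,t\in\mathbb Q$. Therefore the $\F_{i,j}$-measurable events
\begin{align*}
G_{i,j}&=\{\Var(a_{u,s}\mid\F_{i,j})=0\text{ for all }u\text{ with }u_1\le i\text{ and all }s\in\mathbb Q\},\\
H_{i,j}&=\{\Var(a_{v,t}\mid\F_{i,j})=0\text{ for all }v\text{ with }v_2\le j\text{ and all }t\in\mathbb Q\}
\end{align*}
cover the space, up to a null set.

On $G_{i,j}$ we have $a_{u,s}=E_{i,j}a_{u,s}$ for $u_1\le i$. Likewise, on $G_{i,j}^c\subset H_{i,j}$ we have $a_{v,t}=E_{i,j}a_{v,t}$ for $v_2\le j$. Hence
\begin{equation}\label{eq:meas}
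x_u1_{G_{i,j}}\ \ (u_1\le i)\quad\text{and}\quad x_v1_{G_{i,j}^c}\ \ (v_2\le j)\quad\text{are $\F_{i,j}$-measurable.}
\end{equation}
It follows that $G_{i,j}$ increases with $j$. It decreases with $i$, because $E_{i,j}a_{u,s}=E_{\infty,j}a_{u,s}$ for every $i\ge u_1$.

To prove (i), let $z=(i,j)$ and consider the events $A=G_{i,j-m-1}$ and $A'=G_{i-m-1,j}$. We have $A\subset A'$. By Equations~\eqref{eq:pi} and~\eqref{eq:meas}, $\Pi_z^m$ annihilates both $x_z1_A$ and $x_z(1-1_{A'})$. Since $|x_z|\le1$,
$$
\|\Pi_z^mx_z\|_2^2\le P(A')-P(A).
$$
If $i+j=n$, the right side equals $g(i-m-1)-g(i)$, where $g(i)=P(G_{i,\,n-m-1-i})$. The function $g$ is nonincreasing with values in $[0,1]$, so the sum over $i$ is at most $m+1$. In particular $\inf_z\|\Pi_z^mx_z\|_2=0$, which gives $\delta(m)=\|x_0\|_2$.

In case (ii), $P(G_{i,j})$ does not depend on $(i,j)$. By monotonicity, all $G_{i,j}$ coincide a.s.\ with one event $G$. The measurability statement is then Equation~\eqref{eq:meas}. Finally, $x_z$ is the sum of an $\F_{\infty,w_2-1}$-measurable variable and an $\F_{w_1-1,\infty}$-measurable variable, and $\Delta_w$ annihilates both.
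\end{proof}

Every field is adapted to the two degenerate commuting filtrations $\F_{i,j}=\sigma(x_u:u_1\le i)$ and $\F_{i,j}=\sigma(x_v:v_2\le j)$. Part (ii) says that, for a generic field, any jointly stationary choice contains the first on $G$ and the second on $G^c$.

\begin{corollary}\label{cor:none}
For a generic law in $\M_k$, no realization is $m$-dependent with respect to a commuting filtration, for any $m$. In the setting of Theorem~\ref{thm:adapted}(ii), all orthomartingale differences $\{d_z\}$ satisfy
$$
\liminf_{n\to\infty}\frac1n\Big\|S_n-\sum_{1\le i,j\le n}d_{i,j}\Big\|_2\ge\sigma>0 .
$$
\end{corollary}

\begin{proof}
A field that is $m$-dependent with respect to $\{\F_z\}$ is adapted to $\{\F_{z+(m,m)}\}$ and $2m$-dependent with respect to it. This contradicts (i). In case (ii), $E[x_zd_w]=E[(\Delta_wx_z)\,d_w]=0$ for all $z,w$.
\end{proof}

Thus a generic field has no martingale approximation in the sense of \citet{pz}, whichever adapted stationary representation is used.

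\subsection{Non-adapted Fields}

We next show that the rate in Proposition~\ref{prop:upper} cannot be improved.

\begin{lemma}\label{lem:scale}
Let $\mathcal O\subset\M_k$ be open and nonempty. There is $c_0>0$ with the following property. For every $m\ge1$, there is a nonempty open subset of $\mathcal O$ on which $\delta(m)\ge c_0/\sqrt m$ for all realizations and all commuting filtrations.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:code} to a law in $\mathcal O$, with $F=\{0\}$ and $B=8$. Take $\epsilon$ so small that every resulting $x'$ has law in $\mathcal O$. This fixes $y$ and $\gamma$ independently of $m$. Put
$$
N=2m+1,\qquad \kappa=\gamma^2/64,\qquad p=\kappa/(12N).
$$

Mark each site with probability $p$, independently of the other sites and of $y$. Let $L_z$ be the union of the vertical arm $\{z+(0,l)\}_{0\le l\le N}$ and the horizontal arm $\{z+(l,0)\}_{0\le l\le N}$. Call $z$ {\sl active} if it is the only marked site of $L_z$. The vertical arms of distinct active sites are disjoint, and so are their horizontal arms. With $J=\{1,2\}$, select for each active $z$ the check
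$$
T_z=\{(z+(0,l),1),\ (z+(l,0),2):0\le l\le N\},\qquad
e_z=1\{y_{z+(0,N)}>0\}\,1\{y_{z+(N,0)}>0\}.
$$
Lemma~\ref{lem:checks} applies to the marked field with $\rho=0$. Let $d_z$ enumerate the mark and the two bits at $z$, and let $\mu_m\in\mathcal O$ be the law of $x'$.

For any field $x$, let $\bar x_z$ be $x_z$ rounded to $\mathcal V$. Reading $\bar x$, let $M_z$ be the event that $z$ is marked. Let $A_z\subset M_z$ be the event that $z$ is active and its check is satisfied. Under $\mu_m$ we have $x=\bar x$, $P(M_0)=p$ and $P(M_0\setminus A_0)\le2Np^2$. The functions involved are bounded and $\mu_m$-a.s.\ continuous. So for any $\tau>0$, all laws in some neighborhood of $\mu_m$ in $\mathcal O$ satisfy, for every $z$,
$$
\|x_z-\bar x_z\|_2\le\tau,\qquad P(M_z)\ge p/2,\qquad P(M_z\setminus A_z)\le3Np^2 .
$$

Take a realization of such a law and a commuting filtration. Put $\theta=\delta(m)+\tau$ and $\lambda=4\theta^2/\gamma^2$. Let $\hat x_z$ be $E_{z+(m,m)}x_z$ rounded to $\mathcal V$. Since $|\hat x_z-\bar x_z|\le2|E_{z+(m,m)}x_z-\bar x_z|$, the bounds~\eqref{eq:three} give
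$$
\|\hat x_z-\bar x_z\|_2\le2\theta,\qquad P(\hat x_z\ne\bar x_z)\le\lambda .
$$

Fix $z$, and put $\C=\F_{z+(m,m)}$, $u=z+(0,N)$ and $v=z+(N,0)$. Reading $\hat x$, let $\alpha$ be the parity of the first bits on the vertical arm, and $\beta$ the parity of the second bits on the horizontal arm. Let $a=1\{\hat x_u>0\}$ and $b=1\{\hat x_v>0\}$. Then $(a,\alpha)$ is $\F_{z_1+m,\infty}$-measurable and $(b,\beta)$ is $\F_{\infty,z_2+m}$-measurable. The event $\hat M_z$ that $z$ is marked in $\hat x$ belongs to $\C$.

Since $u_2-m-1=z_2+m$, we have $\|E[x_u\mid\C]\|_2\le\delta(m)$, and hence $\|E[\hat x_u\mid\C]\|_2\le3\theta$. The same holds for $v$. So outside a $\C$-measurable event of probability at most $18\lambda$, both conditional means lie in $[-\gamma/2,\gamma/2]$.

Put $q=P(a=1\mid\C)$. Because $\gamma\le|\hat x_u|\le1$,
$$
\gamma-2(1-q)\le E[\hat x_u\mid\C]\le2q-\gamma .
$$
Outside the exceptional event this forces $\gamma/4\le q\le1-\gamma/4$, so $\Var(a\mid\C)\ge\gamma/8$. The same is true of $b$. Lemma~\ref{lem:bell} now yields
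\begin{equation}\label{eq:lose}
P\big(\hat M_z\cap\{\alpha\oplus\beta\ne ab\}\big)\ge\kappa(p/2-19\lambda).
\end{equation}

On the other hand, this event is contained in
$$
\{\hat x_z\ne\bar x_z\}\cup(M_z\setminus A_z)\cup D_z,\qquad D_z=A_z\cap\{\hat x\ne\bar x\text{ somewhere on }L_z\}.
$$
Every site belongs to at most two sets $L_z$ with $z$ active. Averaging over large squares therefore shows that $\inf_zP(D_z)\le2\lambda$. Comparison with Equation~\eqref{eq:lose} gives
$$
\kappa p/2\le3Np^2+22\lambda,\qquad\text{that is,}\qquad 22\lambda\ge\frac{\kappa^2}{48N}.
$$
Thus $\theta\ge2c_0/\sqrt m$, where $c_0>0$ depends only on $\gamma$. The choice $\tau=c_0/\sqrt m$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $k\ge1$, and fix positive numbers $r_m=o(m^{-1/2})$. For a generic law in $\M_k$, every realization and every commuting filtration satisfy
$$
\limsup_{m\to\infty}\delta(m)/r_m=\infty .
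$$
\end{theorem}

\begin{proof}
Let $\mathcal U_l$ be the set of laws for which there is $m\ge l$ such that $\delta(m)\ge lr_m$ for all realizations and all commuting filtrations. For each $c_0>0$, we have $c_0/\sqrt m\ge lr_m$ when $m$ is large. So by Lemma~\ref{lem:scale}, the interior of $\mathcal U_l$ meets every nonempty open set. Intersect over $l\ge1$.
\end{proof}

\subsection{A Field with Four Values}

The preceding arguments store an unbounded number of bits at each site. We now use one check bit per site, and let critical percolation supply checks on all scales.

We work in the setting of Section~\ref{sec:perc}. A {\sl shape} is a finite connected set, up to translation. Given a function $f$ from shapes to $\{0,1\}$, select the check $(K,f(K))$ for every cluster $K$ of $\omega$. Draw bits $c_z$ as in Lemma~\ref{lem:checks}, with $J$ a single point, and put
\begin{equation}\label{eq:four}
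x_z=\omega_z(1+c_z)\in\{-2,-1,1,2\}.
\end{equation}
That lemma, with $k=0$ and $\rho=1$, shows that $x$ is stationary of range $2$. It is centered, by the symmetry $\omega\mapsto-\omega$.

A {\sl pattern} is an assignment of these four values to a set of sites. A pattern on $\Lambda_n$ {\sl obeys} $f$ if all its inner clusters satisfy their checks. We choose $f$ at random, as in the probabilistic construction of two-source extractors by \citet{cg}.

\begin{lemma}\label{lem:hash}
There is a function $f$ such that the following holds for all large $n$, with $r=n^4$. Take any $r$ patterns on $\Lambda_n'$ and any $r$ patterns on $\Lambda_n''$, and form the $r^2$ combined patterns on $\Lambda_n$. If all of these obey $f$, then their inner clusters have fewer than $n^7$ distinct shapes in total.
\end{lemma}

\begin{proof}
Let the values of $f$ be independent fair bits. There are $4^{r|\Lambda_n|}=2^{O(n^6)}$ choices of the $2r$ patterns. For a choice with at least $n^7$ shapes, all combined patterns obey $f$ with probability at most $2^{-n^7}$. Apply the union bound and the Borel--Cantelli lemma.
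\end{proof}

\begin{theorem}\label{thm:four}
Fix $f$ as in Lemma~\ref{lem:hash}. There is $m_0$ such that, whenever a realization of the field~\eqref{eq:four} is adapted to a commuting filtration,
$$
\delta(m)\ge m^{-1/7},\qquad m\ge m_0 .
$$
Consequently no realization is $m$-dependent with respect to a commuting filtration, for any $m$.
\end{theorem}

\begin{proof}
The last statement follows from the first by shifting the filtration, as in Corollary~\ref{cor:none}. For the first, suppose that $\delta(m)<m^{-1/7}$. Put $n=\lceil m^{4/3}\rceil$ and $q=n^{-0.21}$. We reach a contradiction once $m$ exceeds a threshold that depends only on $f$. Since $2/7>0.28$, we may assume that $8\delta(m)^2\le q$, and also that $n\ge m+1$.

Call $u\in Q_n'$ {\sl good} if $|E_{\infty,u_2-m-1}x_u|\le1/2$. Call $v\in Q_n''$ {\sl good} if $|E_{v_1-m-1,\infty}x_v|\le1/2$. By the bounds~\eqref{eq:three}, a given site fails to be good with probability at most $4\delta(m)^2$.

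Let $X'$ consist of the pattern on $\Lambda_n'$ and the set of good sites in $Q_n'$. Define $X''$ in the same way from $\Lambda_n''$ and $Q_n''$. By adaptedness and commutation, $X'$ is $\F_{0,\infty}$-measurable and $X''$ is $\F_{\infty,0}$-measurable. So they are conditionally independent given $\C=\F_{0,0}$.

\medskip
{\sl Step 1: a cluster with many good sites.}
Call a positive inner cluster {\sl rich} if it has more than $q(n+1)^2$ good sites in each of $Q_n'$ and $Q_n''$. Let $Z$ count the pairs of good sites in $Q_n'\times Q_n''$ that lie in a common positive inner cluster. By Lemma~\ref{lem:perc}, $EZ\ge3q(n+1)^4$.

We always have $Z\le(n+1)^4$. A cluster that is not rich contributes to $Z$ at most $q(n+1)^2$ times its total number of good sites. So $Z\le2q(n+1)^4$ when there is no rich cluster. Hence a rich cluster exists with probability at least $q$.

\medskip
{\sl Step 2: this cluster cannot be predicted from $\C$.}
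Fix a set $K\subset\Z^2$. Let $R'(K)$ be the event that $K\cap Q_n'$ is entirely positive and has more than $q(n+1)^2$ good sites. It is determined by $X'$.

For $n\le j\le2n$, let $I_j$ indicate that row $j$ of $K\cap Q_n'$ contains a good site. Let $Y_j$ indicate that this row contains no negative site. Then $I_j$ is $\F_{\infty,j-m-1}$-measurable and $Y_j$ is $\F_{\infty,j}$-measurable. A variable with values $\pm1,\pm2$ and mean at most $1/2$ is positive with probability at most $5/6$. Therefore
$$
E_{\infty,j-m-1}\big[(6/5)^{I_j}Y_j\big]\le1 .
$$
By successive conditioning, the product of $(6/5)^{I_j}Y_j$ over one residue class modulo $m+1$ has conditional mean at most $1$ given $\C$.

On $R'(K)$ all $Y_j$ equal $1$, and more than $qn$ of the $I_j$ equal $1$. So one of the $m+1$ products is at least $(6/5)^{qn/(m+1)}$. Since $m+1\le2n^{3/4}$, Markov's inequality gives
\begin{equation}\label{eq:anti}
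P(R'(K)\mid\C)\le\varepsilon_n:=n\,(5/6)^{n^{0.04}/2}\quad a.s.
\end{equation}
Using columns in place of rows, the same bound holds for the corresponding event $R''(K)$, which is determined by $X''$.

\medskip
{\sl Step 3: resampling.}
Let $r=n^4$. On an extension of the probability space, draw $X_1',\dots,X_r'$ and $X_1'',\dots,X_r''$ independently given $\C$, from the conditional laws of $X'$ and $X''$. By conditional independence, every pair $(X_s',X_t'')$ has the law of $(X',X'')$. Its pattern therefore obeys $f$ a.s., and it has a rich cluster with probability at least $q$. When there is one, let $K_{s,t}$ be the first in a fixed ordering.

Suppose that $s\ne s'$, and that $K_{s,t}$ and $K_{s',t'}$ exist and have the same shape. Then $X_s'$ satisfies $R'(K_{s',t'}+w)$ for some $w$ with $|w|\le20n$. Given $\C$, the variable $X_s'$ is independent of $(X'_{s'},X''_{t'})$, which determines $K_{s',t'}$. By Equation~\eqref{eq:anti}, this coincidence has probability at most $(40n+1)^2\varepsilon_n$. When $t\ne t'$, the same bound follows from $R''$.

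The expected number of distinct shapes among the $K_{s,t}$ is thus at least
$$
qr^2-r^4(40n+1)^2\varepsilon_n=n^{7.79}-o(1).
$$
For large $n$ this exceeds $n^7$, which contradicts Lemma~\ref{lem:hash}.
\end{proof}

\begin{corollary}
For every realization of the field in Theorem~\ref{thm:four} that is adapted to a jointly stationary commuting filtration, the series in the criterion of \citet{ww} diverges:
$$
\sum_{i,j\ge1}\frac{\|E_{1,1}x_{i,j}\|_2}{\sqrt{ij}}=\infty .
$$
\end{corollary}

\begin{proof}
The bounds~\eqref{eq:three}, adaptedness and stationarity give
$$
\delta(m)\le\|E_{1,1}x_{m+2,1}\|_2+\|E_{1,1}x_{1,m+2}\|_2 .
$$
So the terms with $i=1$ or $j=1$ already have an infinite sum.
\end{proof}

\section{Conclusion}

In two dimensions, finite dependence does not guarantee a finite martingale expansion in any commuting filtration. Commutation makes two half-planes conditionally independent given their common quadrant, and this imposes Bell inequalities that finitely dependent fields can violate. The limitation concerns the martingale method only, since stationary finitely dependent fields with finite variance do satisfy the invariance principle (see Remark 4.2 of \citealp{ww}). We have not determined whether every such centered field satisfies the non-adapted Hannan condition of \citet{vw} for some commuting filtration.

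\begin{thebibliography}{99}

\bibitem[Barrett et~al.(2007)]{barrett}
Barrett, J., C.~M. Caves, B.~Eastin, M.~B. Elliott, and S.~Pironio (2007). Modeling Pauli measurements on graph states with nearest-neighbor classical communication. {\em Phys. Rev. A} 75, 012103.

\bibitem[Bell(1964)]{bell}
Bell, J.~S. (1964). On the Einstein Podolsky Rosen paradox. {\em Physics} 1, 195--200.

\bibitem[Bollob\'as and Riordan(2006)]{br}
Bollob\'as, B. and O.~Riordan (2006). {\em Percolation}. Cambridge University Press.

\bibitem[Bravyi et~al.(2018)]{bgk}
Bravyi, S., D.~Gosset, and R.~K\"onig (2018). Quantum advantage with shallow circuits. {\em Science} 362, 308--311.

\bibitem[Burton et~al.(1993)]{bgm}
Burton, R.~M., M.~Goulet, and R.~Meester (1993). On 1-dependent processes and $k$-block factors. {\em Ann. Probab.} 21, 2157--2168.

\bibitem[Cairoli and Walsh(1975)]{cw}
Cairoli, R. and J.~B. Walsh (1975). Stochastic integrals in the plane. {\em Acta Math.} 134, 111--183.

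\bibitem[Chor and Goldreich(1988)]{cg}
Chor, B. and O.~Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\em SIAM J. Comput.} 17, 230--261.

\bibitem[Clauser et~al.(1969)]{chsh}
Clauser, J.~F., M.~A. Horne, A.~Shimony, and R.~A. Holt (1969). Proposed experiment to test local hidden-variable theories. {\em Phys. Rev. Lett.} 23, 880--884.

\bibitem[Holroyd and Liggett(2016)]{hl}
Holroyd, A.~E. and T.~M. Liggett (2016). Finitely dependent coloring. {\em Forum Math. Pi} 4, e9.

\bibitem[Lawler et~al.(2002)]{lsw}
Lawler, G.~F., O.~Schramm, and W.~Werner (2002). One-arm exponent for critical 2D percolation. {\em Electron. J. Probab.} 7, no.~2.

\bibitem[Peligrad and Zhang(2018)]{pz}
Peligrad, M. and N.~Zhang (2018). Martingale approximations for random fields. {\em Electron. Commun. Probab.} 23. arXiv:1708.08492.

\bibitem[Popescu and Rohrlich(1994)]{pr}
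Popescu, S. and D.~Rohrlich (1994). Quantum nonlocality as an axiom. {\em Found. Phys.} 24, 379--385.

\bibitem[Spinka(2020)]{spinka}
Spinka, Y. (2020). Finitely dependent processes are finitary. {\em Ann. Probab.} 48, 2088--2117.

\bibitem[Tseng(2019)]{tseng}
Tseng, M.~C. (2019). A 2-dimensional functional central limit theorem for non-stationary dependent random fields. arXiv preprint.

\bibitem[Voln\'y and Wang(2014)]{vw}
Voln\'y, D. and Y.~Wang (2014). An invariance principle for stationary random fields under Hannan's condition. {\em Stochastic Process. Appl.} 124, 4012--4029.

\bibitem[Wang and Woodroofe(2013)]{ww}
Wang, Y. and M.~Woodroofe (2013). A new condition for the invariance principle for stationary random fields. {\em Statist. Sinica} 23, 1673--1696.

\end{thebibliography}

\end{document}
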